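\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HC}{H_{\mathbb{C}}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{center}
{\LARGE Slope determination without critical values:\\[4pt]
log-entire functions and entropic envelopes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We prove that two functions on a Hilbert space that are bounded from below and have the same metric slope differ by a constant, provided each of them is a nonnegative combination of functions $-\log p$, with $p$ positive and entire of finite order. No convexity, compactness or knowledge of critical values is required. As a consequence, every measurable function on $\R^n$ that is bounded from below is determined among such functions, almost everywhere and up to a constant, by the slope of a single entropic Moreau envelope. Likewise, every probability measure on $\R^n$ is determined by the norm of its score at a single level of Gaussian noise.

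\vspace{0.55cm}

\noindent\textbf{Key words} Metric slope, determination of a function, entropic envelope, score function, entire function, smooth variational principle.

\vspace{0.55cm}

\noindent\textbf{AMS Subject Classification} \ \textit{Primary} 49J52; \textit{Secondary} 32A15, 35F21, 46G20, 62E10

\section{Introduction}

Let $H\neq\{0\}$ be a real Hilbert space. Following De Giorgi, Marino and Tosques \cite{DMT}, the rate of steepest descent of $f:H\to\R$ at $x\in H$ is measured by the \emph{metric slope}
\[
|\nabla f|(x)=\limsup_{y\to x}\frac{\max\{f(x)-f(y),0\}}{\|x-y\|}.
\]
For a Fr\'echet differentiable function this number is $\|\nabla f(x)\|$, so the slope keeps the length of the gradient and discards its direction. For convex functions that are bounded from below, nothing is lost in doing so. This was shown in \cite{BCD} for functions of class $\mathcal C^2$, in \cite{PSV} without smoothness, and in \cite{TZ} in Banach spaces.

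\begin{theorem}[convex case]\label{thm:convex}
If two continuous convex functions on a Banach space are bounded from below and have the same slope everywhere, then their difference is constant.
\end{theorem}

The convex theory now includes stability results \cite{DD,DST1}, results for functions that are not bounded from below \cite{DST2}, and a criterion that detects convexity from the slope \cite{BDL}. Daniilidis and Salas \cite{DS} asked under which conditions, other than convexity, one has
\begin{equation}\label{eq:question}
|\nabla f|=|\nabla g|\quad\Longrightarrow\quad f-g\ \text{ is constant.}
\end{equation}
They observed that \eqref{eq:question} fails for bounded real-analytic functions and for coercive functions of class $\mathcal C^1$. Accordingly, the general nonconvex results use more data than the slope.

\begin{itemize}
\item By \cite{DS}, a continuous function with finite slope and compact sublevel sets is determined by its slope \emph{and its values at all critical points}. The same holds for abstract descent moduli \cite{DMS}.

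\item In complete metric spaces, compactness can be replaced by boundedness from below, if one also prescribes the behavior along asymptotically critical sequences \cite{DLS}.

\item No critical values are needed if the metric slope is replaced by the global slope \cite{TZ}. The two notions agree for convex functions, but not in general.
\end{itemize}

In this work we establish \eqref{eq:question}, with no additional data, for the functions that are bounded from below in a convex cone $\E(H)$ (Theorem~\ref{thm:main}). These functions need not be convex or coercive, and they may have infinitely many critical points or none. The cone contains all continuous polynomials. More importantly, it contains a standard regularization of \emph{every} measurable function $\varphi:\R^n\to\R$ that is bounded from below, namely the \emph{entropic envelope}
\begin{equation}\label{eq:envelope}
\varphi_{\lambda,\varepsilon}(x)=-\varepsilon\log\int_{\R^n}\exp\Big(-\frac1\varepsilon\Big[\varphi(y)+\frac{\|x-y\|^2}{2\lambda}\Big]\Big)\frac{dy}{(2\pi\lambda\varepsilon)^{n/2}},\qquad\lambda,\varepsilon>0 .
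\end{equation}
This is the Hopf--Cole solution of the viscous Hamilton--Jacobi equation, known in nonconvex optimization as local entropy (see \cite{COOSC}). If $\varphi$ is continuous, it tends as $\varepsilon\searrow0$ to the Moreau envelope $\inf_y\{\varphi(y)+\|x-y\|^2/2\lambda\}$.

We deduce that for any fixed $\lambda,\varepsilon>0$, the slope of $\varphi_{\lambda,\varepsilon}$ determines $\varphi$ almost everywhere, up to a constant (Corollary~\ref{cor:envelope}). For the Moreau envelope this is false (Example~\ref{ex:moreau}). In probabilistic terms, let $X$ be any random vector in $\R^n$ and let $Y$ be obtained from $X$ by adding independent Gaussian noise with known covariance $\sigma^2I$. The \emph{score} of $Y$ is the logarithmic gradient of its density, and by Tweedie's formula \cite{Ef} it equals $\sigma^{-2}(\mathbb E[X\,|\,Y=x]-x)$. Our result says that the norm of the score, that is, the distance by which the optimal denoiser moves each point, determines the law of $X$ (Corollary~\ref{cor:measure}). We also characterize the laws at which convergence of these norms forces convergence of the scores (Theorem~\ref{thm:stability}).\smallskip

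The proofs in \cite{PSV,DS,DLS} follow descent paths towards critical points, or asymptotically critical ones, and compare $f$ and $g$ there. We compare them at their complex singularities instead. We show that, if the slopes agree, every proximal normal $\zeta$ to the set of poles of $\nabla(f-g)$ satisfies $\zeta\cdot\zeta=0$. A variational principle applied to the distance from $H$ produces a normal that violates this condition, so there are no poles. Then $f-g$ is a polynomial, and a gradient curve escaping to infinity shows that it is constant.

Several of these ingredients have precedents. The comparison of complex zeros of functions of finite order is classical in phase retrieval (see \cite{GKR}). Our key lemma is in the spirit of Zerner's theorem \cite{Ze} on the continuation of holomorphic solutions of linear equations across noncharacteristic boundaries. The complexified squared gradient of a polynomial is studied, for another purpose, in \cite{PB}. The orthogonality of $\nabla(f+g)$ and $\nabla(f-g)$ was already used in the smooth convex case (see \cite[Section~2.1.1]{DMS}).\smallskip

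We use the following notation. The complexification $\HC=H\oplus iH$ has the norm $\|x+iy\|^2=\|x\|^2+\|y\|^2$, and $z\cdot z'$ is the complex \emph{bilinear} extension of the inner product of $H$. A map is holomorphic if it is complex Fr\'echet differentiable or, equivalently, locally bounded and holomorphic on complex lines (see \cite{Mu}). The gradient of a holomorphic function is defined by $dp(z)z'=\nabla p(z)\cdot z'$. An entire function $p:\HC\to\mathbb C$ has \emph{finite order} if, for some $C,d>0$,
\[
|p(z)|\le\exp\big(C(1+\|z\|)^d\big)\qquad\text{for all }z\in\HC .
\]
Two elementary facts will be used freely. An entire function that vanishes on a nonempty open subset of $H$ vanishes identically, as its Taylor series shows. Also, if a holomorphic function on a convex open set is not identically zero, then the complement of its zero set is dense and connected, as one sees by restricting it to complex lines.

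\begin{definition}[log-entire function]\label{def:E}
A function $f:H\to\R$ is \emph{log-entire} if
\[
f=-\sum_{j=1}^Ja_j\log p_j\quad\text{on }H,
\]
where $a_j\ge0$ and each $p_j$ is entire of finite order and strictly positive on $H$. We denote by $\E(H)$ the convex cone of these functions.
\end{definition}

\noindent Every continuous real polynomial $Q=-\log e^{-Q}$ is log-entire, and so is every soft minimum $-\log(e^{-Q_1}+\dots+e^{-Q_k})$ of such polynomials. Entropic envelopes are treated in the proofs of Corollaries~\ref{cor:measure} and~\ref{cor:envelope}.

\section{Main results}

Until the end of the proof of Proposition~\ref{prop:polynomial}, we fix $f,g\in\E(H)$ whose slopes agree on a nonempty open subset of $H$. Since zero coefficients are allowed, we may use a common list of entire functions and write
\[
f=-\sum_{j=1}^Ja_j\log p_j,\qquad g=-\sum_{j=1}^Jb_j\log p_j,\qquad a_j,b_j\ge0 .
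\]
Set $P=p_1\cdots p_J$ and $Z=P^{-1}(0)$, so that $Z\cap H=\emptyset$. On $\HC\setminus Z$ consider the holomorphic maps
\[
A=\sum_{j}a_j\frac{\nabla p_j}{p_j},\qquad B=\sum_{j}b_j\frac{\nabla p_j}{p_j},
\]
which extend $-\nabla f$ and $-\nabla g$. The function $P^2(A\cdot A-B\cdot B)$ is entire and vanishes on a nonempty open subset of $H$. Hence
\begin{equation}\label{eq:complex}
A\cdot A=B\cdot B\qquad\text{on }\HC\setminus Z .
\end{equation}
In particular, the slopes of $f$ and $g$ agree on all of $H$. Let $D$ be the set of points of $\HC$ that have no neighborhood to which $A-B$ extends holomorphically. This is a closed subset of $Z$. No smoothness of $D$ is assumed in the next lemma.

\begin{lemma}[key lemma]\label{lem:key}
Let $z_0\in D$, $\zeta\in\HC$ and $K>0$ satisfy
\begin{equation}\label{eq:normal}
\re\big(\zeta\cdot(z-z_0)\big)\ge-K\|z-z_0\|^2\qquad\text{for all }z\in D .
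\end{equation}
Then $\zeta\cdot\zeta=0$.
\end{lemma}

\noindent\textbf{Proof.} The real subspace $H$ plays no role here, so after a translation we may take $z_0=0$. Assume that $\zeta\cdot\zeta\neq0$. Since $z\mapsto(\zeta\cdot z)P(z)$ is not identically zero, there is $e\in\HC$ such that $\zeta\cdot e=1$ and $t\mapsto P(te)$ is not identically zero. Put
\[
W=\{w\in\HC:\ \zeta\cdot w=0\},\qquad \Pi z=z-(\zeta\cdot z)e,\qquad K_1=2K(1+\|e\|^2).
\]
Every $z$ is written uniquely as $w+te$ with $w\in W$, namely with $w=\Pi z$ and $t=\zeta\cdot z$. Choose $0<\rho<1/(2K_1)$ such that $P(te)\ne0$ for $0<|t|\le\rho$. Then choose an open ball $U\subset W$ centered at $0$ such that $P(w+te)\neq0$ whenever $w\in U$ and $|t|=\rho$.

By a \emph{root over} $w\in U$ we mean a zero of $t\mapsto P(w+te)$ in the disc $|t|<\rho$. By the argument principle, the number of roots counted with multiplicity is a positive integer independent of $w$, and all roots tend to $0$ as $w\to0$.

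\smallskip\noindent\textit{Step 1: holomorphic branches.} Let $N$ be the largest number of distinct roots over a point of $U$. The power sums
\[
S_l(w)=\frac1{2\pi i}\oint_{|t|=\rho}t^l\,\frac{\partial_tP(w+te)}{P(w+te)}\,dt
\]
are holomorphic on $U$, and so is $\delta=\det(S_{k+l})_{0\le k,l<N}$. If there are $r$ distinct roots over $w$, then $(S_{k+l}(w))=VMV^{\top}$, where $V$ is their $N\times r$ Vandermonde matrix and $M$ is the diagonal matrix of their multiplicities. Thus $\delta(w)\neq0$ if and only if $r=N$. The set $U_0=\{w\in U:\delta(w)\ne0\}$ is therefore open, connected and dense in $U$.

Given $w_0\in U_0$, surround its $N$ roots by small disjoint closed discs. For $w$ near $w_0$ and for each $j$, the number of zeros of $t\mapsto p_j(w+te)$ in each disc, counted with multiplicity, does not depend on $w$. Each disc therefore contains a root and, by maximality of $N$, exactly one, say $\tau(w)$. Its multiplicity $m_j\geq0$ as a zero of $p_j$ is constant, and a contour integral around the disc shows that $\tau$ is holomorphic. So the roots form an $N$-sheeted covering of $U_0$ with holomorphic local branches.

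For such a branch put $h(z)=\zeta\cdot z-\tau(\Pi z)$. Near $w_0+\tau(w_0)e$, Cauchy's formula in the variable $t$ shows that $p_j/h^{m_j}$ is holomorphic, and this function has no zeros. Consequently
\begin{equation}\label{eq:local}
A=\alpha\,\frac{\nabla h}{h}+A_0,\qquad B=\beta\,\frac{\nabla h}{h}+B_0,
\end{equation}
where $A_0,B_0$ are holomorphic, $\alpha=\sum_ja_jm_j$ and $\beta=\sum_jb_jm_j$. We call the root \emph{unbalanced} if $\alpha\ne\beta$. This property is preserved along branches.

\smallskip\noindent\textit{Step 2: unbalanced branches exist and are steep.} The number of unbalanced roots is locally constant on $U_0$, hence constant. Suppose it is zero. By \eqref{eq:local}, for $w\in U_0$ the map $t\mapsto(A-B)(w+te)$ has only removable singularities in $|t|<\rho$, so it coincides with
\[
\frac1{2\pi i}\oint_{|t'|=\rho}\frac{(A-B)(w+t'e)}{t'-t}\,dt' .
\]
This integral is holomorphic on $U\times\{|t|<\rho\}$ and, since $U_0$ is dense, it extends $A-B$. This contradicts $0\in D$. Hence there is an unbalanced root over every point of $U_0$.

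Let $\tau$ be an unbalanced branch. Insert \eqref{eq:local} in \eqref{eq:complex}, multiply by $h^2$ and let $h\to0$. We obtain $(\alpha^2-\beta^2)\,\nabla h\cdot\nabla h=0$ on the graph of $\tau$. Since $\alpha$ and $\beta$ are distinct and nonnegative, $\nabla h\cdot\nabla h=0$ there. On the other hand, $\|\nabla h-\zeta\|\le\|\Pi\|\,\|d\tau(w)\|$, and $\zeta$ lies at positive distance from the closed set $\{\xi:\xi\cdot\xi=0\}$. So there is $\kappa>0$ such that
\begin{equation}\label{eq:steep}
\|d\tau(w)\|\ge\kappa\qquad\text{for all }w\in U_0\text{ and all unbalanced branches }\tau .
\end{equation}

\smallskip\noindent\textit{Step 3: condition \eqref{eq:normal} makes them flat.} If $\tau$ is unbalanced, then \eqref{eq:local} and $\nabla h\cdot e=1$ show that $A-B$ is unbounded near $w+\tau(w)e$. This point thus belongs to $D$, and \eqref{eq:normal} gives
\[
\re\tau(w)+K_1|\tau(w)|^2\ge-K_1\|w\|^2.
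\]
Set $\theta_\tau=\tau/(1+K_1\tau)$. Since $\frac12\le|1+K_1\tau|\le\frac32$, we have
\begin{equation}\label{eq:lower}
\re\theta_\tau(w)=\frac{\re\tau+K_1|\tau|^2}{|1+K_1\tau|^2}\ge-4K_1\|w\|^2
\qquad\text{and}\qquad\|d\tau\|\le\tfrac94\|d\theta_\tau\| .
\end{equation}

Let $\delta_q$, of degree $q\ge0$, be the first nonzero homogeneous term in the Taylor series of $\delta$ at $0$. Choose an open ball $\Omega\subset W$, with center $w_*$ and radius $\eta$, on which $|\delta_q|$ has a positive lower bound. As the complex number $s$ tends to $0$, we have $s^{-q}\delta(sw)\to\delta_q(w)$ uniformly on $\Omega$. Hence there is $s_0>0$ such that $s\Omega\subset U_0$ for $0<|s|<s_0$. On this punctured disc the function
\[
\Theta(s)=\sum_{\tau\ \text{unbalanced}}\theta_\tau(sw_*)
\]
is single-valued and holomorphic, and it tends to $0$ as $s\to0$. It therefore extends holomorphically with $\Theta(0)=0$. By \eqref{eq:lower}, $\re\Theta(s)\ge-4NK_1\|w_*\|^2|s|^2$, which forces $\Theta'(0)=0$. Thus $\Theta(s)=O(|s|^2)$. Applying \eqref{eq:lower} to all terms of the sum but one, we find $C_1$ such that, for all small $s\neq 0$,
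\begin{equation}\label{eq:upper}
\re\theta_\tau(sw_*)\le C_1|s|^2\qquad\text{for every unbalanced root over }sw_* .
\end{equation}

Now take $s>0$ small and an unbalanced root over $sw_*$. Since the ball $s\Omega$ is simply connected, this root extends to a holomorphic unbalanced branch $\tau$ on $s\Omega$. By \eqref{eq:lower}, the function $\theta_\tau+C_2s^2$ has nonnegative real part on $s\Omega$, where $C_2=4K_1(\|w_*\|+\eta)^2$. Carath\'eodory's inequality states that $|F'(0)|\le2\re F(0)/R$ whenever $F$ is holomorphic with $\re F\geq0$ on the disc $|t|<R$. Applying it on each complex line through $sw_*$ and using \eqref{eq:upper}, we get
\[
\|d\tau(sw_*)\|\le\frac94\cdot\frac{2(C_1+C_2)s^2}{\eta s}.
\]
For $s$ small enough this contradicts \eqref{eq:steep}.\hfill$\Box$

\bigskip

We next use the Borwein--Preiss variational principle \cite{BP}, in the following form (see \cite[Chapter~1, Theorem~4.2]{CLSW}). If $F$ is a proper lower semicontinuous function on a real Hilbert space that is bounded from below, then for every $\varepsilon>0$ there are points $z_0,z_1$ with $\|z_0-z_1\|\le1$ such that $z_0$ minimizes $F+\varepsilon\|\cdot-z_1\|^2$.

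\begin{proposition}[cancellation of poles]\label{prop:poles}
The set $D$ is empty.
\end{proposition}

\noindent\textbf{Proof.} Suppose not. Apply the principle, with $\varepsilon=1/8$, to the function equal to $\|\im z\|$ on $D$ and to $+\infty$ elsewhere. We obtain $z_0\in D$ and $z_1\in\HC$ with $\|z_0-z_1\|\le1$ and
\begin{equation}\label{eq:min}
\|\im z\|+\tfrac18\|z-z_1\|^2\ \ge\ \|\im z_0\|+\tfrac18\|z_0-z_1\|^2\qquad\text{for all }z\in D .
\end{equation}
Since $D\cap H=\emptyset$, the vector $y_0=\im z_0$ is not zero. Let $u=y_0/\|y_0\|$. From $2\|y_0\|\|y\|\le\|y_0\|^2+\|y\|^2$ we get
\[
\|\im z\|\le\|y_0\|+\re\big(-iu\cdot(z-z_0)\big)+\frac{\|z-z_0\|^2}{2\|y_0\|}.
\]
Moreover,
\[
\|z-z_1\|^2=\|z_0-z_1\|^2+2\re\big(\overline{(z_0-z_1)}\cdot(z-z_0)\big)+\|z-z_0\|^2.
\]
Therefore \eqref{eq:min} implies \eqref{eq:normal} with
\[
\zeta=-iu+\tfrac14\,\overline{(z_0-z_1)}\qquad\text{and}\qquad K=\frac18+\frac1{2\|y_0\|}.
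\]
But $|\zeta\cdot\zeta+1|\le\frac12+\frac1{16}<1$, in contradiction with Lemma~\ref{lem:key}.\hfill$\Box$

\begin{proposition}[polynomial difference]\label{prop:polynomial}
The function $f-g$ is a continuous polynomial.
\end{proposition}

\noindent\textbf{Proof.} Since $\HC\setminus Z$ is dense, the local extensions of $A-B$ given by Proposition~\ref{prop:poles} define an entire map $E$. The function
\[
v(z)=f(0)-g(0)-\int_0^1E(tz)\cdot z\,dt
\]
is entire and equals $f-g$ on $H$. Thus $\nabla v=-E$ on $H$, and hence on $\HC$. It follows that
\[
\re v=\sum_j(b_j-a_j)\log|p_j|\qquad\text{on }\HC\setminus Z,
\]
because the two sides agree at $0$ and have the same differential on this connected open set.

Choose $C,d>0$ such that $\log|p_j(z)|\le C(1+\|z\|)^d$ for all $j$ and $z$. For fixed $z$, the circle $\{e^{it}z\}_{t\in\R}$ meets $Z$ in a finite set, and by Jensen's formula the mean of $\log|p_j|$ over it is at least $\log p_j(0)$. So the mean of $\big|\log|p_j|\big|$ is at most $2C(1+\|z\|)^d-\log p_j(0)$. For $k\ge1$, the homogeneous term of degree $k$ of $v$ therefore satisfies
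\[
|v_k(z)|=\Big|\frac1\pi\int_0^{2\pi}\big(\re v(e^{it}z)\big)\,e^{-ikt}\,dt\Big|\le C'(1+\|z\|)^d,
\]
with $C'$ independent of $z$. By homogeneity, $v_k=0$ for $k>d$.\hfill$\Box$

\bigskip

It remains to exclude nonconstant polynomials. This requires only real variables.

\begin{lemma}[escaping curve]\label{lem:escape}
Let $v$ be a continuous polynomial of degree $m\ge1$ on $H$ whose leading homogeneous term $v_m$ takes a positive value. Then there is a solution $\gamma:[R,+\infty)\to H$ of $\gamma'=\nabla v(\gamma)/\|\nabla v(\gamma)\|$ along which $v$ tends to $+\infty$.
\end{lemma}

\noindent\textbf{Proof.} By Euler's identity, $\nabla v(x)\cdot x-mv(x)$ has degree at most $m-1$. Hence there is $C>0$ such that
\begin{equation}\label{eq:euler}
r\|\nabla v(x)\|\ge m\,v(x)-Cr^{m-1}\qquad\text{whenever }r\ge\max\{1,\|x\|\}.
\end{equation}
Take a unit vector $u$ with $c:=v_m(u)/2>0$, and choose $R\ge\max\{1,2C/c\}$ so large that $R^{-m}v(Ru)-C/R\ge c$. By \eqref{eq:euler}, $\nabla v(Ru)\ne0$. Let $\gamma:[R,T)\to\{\nabla v\neq0\}$ be the maximal solution with $\gamma(R)=Ru$. It has unit speed, so $\|\gamma(r)\|\le r$, and \eqref{eq:euler} yields
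\[
\frac{d}{dr}\,\frac{v(\gamma(r))}{r^m}=\frac{r\|\nabla v(\gamma(r))\|-m\,v(\gamma(r))}{r^{m+1}}\ge-\frac C{r^2}.
\]
Integrating, we get $v(\gamma(r))\ge cr^m$ on $[R,T)$. Using \eqref{eq:euler} once more,
\[
\|\nabla v(\gamma(r))\|\ge r^{m-1}(mc-C/r)\ge c/2.
\]
If $T$ were finite, $\gamma$ would converge to a point where $\nabla v\ne0$ and could be continued. Thus $T=+\infty$, and the lemma follows.\hfill$\Box$

\bigskip

We can now prove the main result.

\begin{theorem}[determination without critical values]\label{thm:main}
Let $H$ be a real Hilbert space and let $f,g:H\to\R$ be log-entire functions such that
\begin{enumerate}
\item[(i)] $|\nabla f|(x)=|\nabla g|(x)$ for all $x$ in some nonempty open set;
\item[(ii)] $f$ and $g$ are both bounded from below, or both bounded from above.
\end{enumerate}
Then $f-g$ is constant. Under (i) alone, $f-g$ is a continuous polynomial.
\end{theorem}

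\noindent\textbf{Proof.} By Proposition~\ref{prop:polynomial}, $v=f-g$ is a continuous polynomial, and by \eqref{eq:complex},
\begin{equation}\label{eq:orth}
\nabla(f+g)\cdot\nabla v=0\qquad\text{on }H .
\end{equation}
Suppose that $v$ is not constant. After exchanging $f$ and $g$ if necessary, its leading term takes a positive value. Along the curve of Lemma~\ref{lem:escape}, the sum $f+g$ is constant by \eqref{eq:orth}, while $f-g\to+\infty$. So $f\to+\infty$ and $g\to-\infty$, which is incompatible with both alternatives in (ii).\hfill$\Box$

\bigskip

In particular, in Hilbert spaces the word ``convex'' in Theorem~\ref{thm:convex} can be replaced by ``polynomial''. We now turn to Gaussian smoothing. Fix $\sigma>0$ and, for a nonzero positive Borel measure $\mu$ on $H$, set
\[
p_\mu(x)=\int_He^{-\|x-y\|^2/2\sigma^2}\,d\mu(y),\qquad f_\mu=-\log p_\mu .
\]
We call $\mu$ \emph{admissible} if $p_\mu$ is bounded. Every nonzero finite measure is admissible. If $\mu$ is a probability measure on $\R^n$, then $-\nabla f_\mu$ is the score described in the introduction. The discrete sets in (b) below are the square-root lattices used in phase retrieval by Grohs and Liehr \cite{GL}.

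\begin{corollary}[the norm of the score determines the measure]\label{cor:measure}
Let $\mu,\nu$ be admissible measures on a separable Hilbert space $H$. Assume that $|\nabla f_\mu|=|\nabla f_\nu|$ on a set $S$, where either
\begin{enumerate}
\item[(a)] $S$ is nonempty and open, or
\item[(b)] $H=\R^n$ and $S=\{\pm\ell\sqrt k:\ k\in\mathbb N\}^n$ with $0<\ell<\sigma$.
\end{enumerate}
Then $\nu$ is a positive multiple of $\mu$.
\end{corollary}

\noindent\textbf{Proof.} Extend $p_\mu$ to $\HC$ by replacing $\|x-y\|^2$ with $(z-y)\cdot(z-y)$. The integral converges absolutely, and
\begin{equation}\label{eq:growth}
|p_\mu(z)|\le e^{\|\im z\|^2/2\sigma^2}\,\sup_Hp_\mu .
\end{equation}
By the theorems of Fubini and Morera, $p_\mu$ is holomorphic on complex lines. It is therefore entire of finite order. Thus $f_\mu$ is log-entire and bounded from below, and so is $f_\nu$.

In case (a), Theorem~\ref{thm:main} gives $p_\nu=c\,p_\mu$ on $H$ for some $c>0$, and hence on $\HC$. For $\xi\in H$,
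\[
e^{-\sigma^2\|\xi\|^2/2}\,p_\mu(i\sigma^2\xi)=\int_He^{i\xi\cdot y}\,e^{-\|y\|^2/2\sigma^2}\,d\mu(y).
\]
A finite Borel measure on a separable Hilbert space is determined by its Fourier transform. Applying this to $e^{-\|y\|^2/2\sigma^2}\mu$ and $e^{-\|y\|^2/2\sigma^2}\nu$, we obtain $\nu=c\mu$.

In case (b), the entire function $F=p_\nu^2\,\nabla p_\mu\cdot\nabla p_\mu-p_\mu^2\,\nabla p_\nu\cdot\nabla p_\nu$ vanishes on $S$. By \eqref{eq:growth} and Cauchy's estimate,
\[
|F(z)|\le C\exp\big(2(1+\|\im z\|)^2/\sigma^2\big).
\]
An entire function of one variable that obeys this bound and vanishes at all points $\pm\ell\sqrt k$ is identically zero. Indeed, otherwise the mean of its log-modulus on the circle of radius $R$ would be at most $R^2/\sigma^2+O(R)$, whereas by Jensen's formula it is at least
\[
\int_1^R2\Big\lfloor\frac{r^2}{\ell^2}\Big\rfloor\frac{dr}r-O(1)=\frac{R^2}{\ell^2}-O(\log R).
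\]
We apply this to each variable in turn, keeping the other variables real, and find that $F=0$ on $\R^n$. We are then in case (a).\hfill$\Box$

\begin{corollary}[determination by the entropic envelope]\label{cor:envelope}
Fix $\lambda,\varepsilon>0$. Let $\varphi,\psi:\R^n\to\R\cup\{+\infty\}$ be measurable and bounded from below, each being finite on a set of positive measure. If
\[
|\nabla\varphi_{\lambda,\varepsilon}|=|\nabla\psi_{\lambda,\varepsilon}|\quad\text{on a nonempty open set,}
\]
then there is $c\in\R$ such that $\psi=\varphi+c$ almost everywhere.
\end{corollary}

\noindent\textbf{Proof.} Take $\sigma^2=\lambda\varepsilon$. The measures $\mu=e^{-\varphi/\varepsilon}dy$ and $\nu=e^{-\psi/\varepsilon}dy$ are nonzero and have bounded densities, so they are admissible. By \eqref{eq:envelope}, the two envelopes equal $\varepsilon f_\mu$ and $\varepsilon f_\nu$ up to an additive constant. Corollary~\ref{cor:measure} applies.\hfill$\Box$

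\bigskip

For convex functions on $\R^n$, convergence of slopes was related to convergence of the functions in \cite{DST1}. Theorem~\ref{thm:main} yields a nonconvex counterpart, with an exact description of the exceptions. We say that a probability measure $\mu$ on $\R^n$ \emph{has a Gaussian factor} if, in some orthonormal coordinates, it is the product of a Gaussian law on $\R$ (possibly a Dirac mass) and a probability measure on $\R^{n-1}$.

\begin{theorem}[stability]\label{thm:stability}
For a probability measure $\mu$ on $\R^n$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\mu$ has no Gaussian factor.
\item[(ii)] For every sequence $(\mu_k)$ of probability measures with $|\nabla f_{\mu_k}|\to|\nabla f_\mu|$ pointwise on $\R^n$, one has $\nabla f_{\mu_k}\to\nabla f_\mu$ locally uniformly.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} By scaling we may take $\sigma=1$. Write $f=f_\mu$ and $f_k=f_{\mu_k}$.

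\smallskip\noindent(i)$\Rightarrow$(ii). It suffices to show that every subsequence has a further subsequence along which the conclusion holds. The function $\Lambda(x)=\|x\|^2/2-f(x)$ is convex, being the logarithm of a Laplace transform, and $\Lambda(x)\le\|x\|^2/2$ because $p_\mu\le1$. Hence $|\Lambda|$ and $|f|$ grow at most quadratically and, by convexity, $\nabla\Lambda$ and $\nabla f$ grow at most linearly.

The entire functions $L_k(z)=e^{z\cdot z/2}p_{\mu_k}(z)/p_{\mu_k}(0)$ are Laplace transforms of probability measures. Thus $|L_k(z)|\le L_k(\re z)$, and $\log L_k$ is convex on $\R^n$, vanishes at $0$ and has gradient $x-\nabla f_k(x)$. It follows that
\begin{equation}\label{eq:L}
-\|\nabla f_k(0)\|\,\|x\|\le\log L_k(x)\le\big(\|x\|+\|\nabla f_k(x)\|\big)\|x\|,\qquad x\in\R^n .
\end{equation}
So $(L_k)$ is bounded at the vertices of any cube of $\R^n$, hence on the cube by convexity, and hence on compact subsets of $\mathbb C^n$. By Montel's theorem, a subsequence converges locally uniformly to an entire function $L$. Passing to the limit in \eqref{eq:L}, we see that $L>0$ and $|\log L(x)|\le C(1+\|x\|)^2$ on $\R^n$. Since $|L(z)|\le L(\re z)$, the function $L$ has finite order.

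Therefore $g=\|x\|^2/2-\log L$ is log-entire, $\nabla f_k\to\nabla g$ locally uniformly along the subsequence, and $|\nabla g|=|\nabla f|$. By Theorem~\ref{thm:main}, $v=f-g$ is a polynomial, and by the growth bounds its degree is at most two. We must show that it is constant.

In suitable orthonormal coordinates, $v=\sum_j(\alpha_jx_j^2+\beta_jx_j)+v(0)$. By \eqref{eq:orth}, the function $2f-v=f+g$ is constant along the solutions of $x'=-\nabla v(x)$. Since $f\ge0$, the function $v$ is bounded from below along each of them. This forces $\alpha_j\ge0$ for all $j$, and $\beta_j=0$ whenever $\alpha_j=0$.

If $v$ is not constant, we may thus assume that $\alpha_1>0$. Every solution converges, and its limit does not depend on the first coordinate of the initial point. So $2f-v$ does not depend on $x_1$, which means that
\[
p_\mu(x)=e^{-\alpha_1(x_1-c)^2/2}\,q(x_2,\dots,x_n)
\]
for some $c\in\R$ and some function $q$. Taking Fourier transforms, we see that the characteristic function of $\mu$ satisfies
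\[
\widehat\mu(\xi)=e^{ic\xi_1-s\xi_1^2/2}\,\widehat\mu(0,\xi_2,\dots,\xi_n),\qquad s=\alpha_1^{-1}-1 .
\]
Since $\widehat\mu$ is bounded, $s\geq0$. Hence $\mu$ has a Gaussian factor, contrary to (i).

\smallskip\noindent(ii)$\Rightarrow$(i). Suppose that $\mu$ has a Gaussian factor. After an isometry of $\R^n$, we have $\mu=\mathcal N(0,s)\otimes\mu'$ with variance $s\ge0$. Then
\[
\nabla f(x_1,x')=\Big(\frac{x_1}{1+s},\,\nabla f_{\mu'}(x')\Big).
\]
Let $\nu_k$ be the probability measure on $[-k,k]$ with density proportional to $e^{y^2/(4+2s)}$, and let $\mu_k=\nu_k\otimes\mu'$. Completing the square gives
\[
\int_\R e^{-(t-y)^2/2}\,e^{y^2/(4+2s)}\,dy=C\,e^{t^2/(2+2s)} .
\]
By dominated convergence, $\nabla f_k(x_1,x')\to\big(-x_1/(1+s),\nabla f_{\mu'}(x')\big)$. The slopes converge to that of $f$, but the gradients do not converge to $\nabla f$.\hfill$\Box$

\section{Role of the assumptions and examples}

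This section shows that the hypotheses of Theorem~\ref{thm:main} cannot simply be dropped. The examples are two-dimensional, so that the failure is not just the replacement of $f$ by $-f$.

Concerning hypothesis (ii), a lower bound on one of the two functions is not enough. The polynomials $x_1^2+x_2^2$ and $x_1^2-x_2^2$ are log-entire and have the same slope. Moreover, without (ii) the polynomial $f-g$ can have any degree $m$, as the real and imaginary parts of $(x_1+ix_2)^m$ show.

The first example shows that analyticity alone does not account for the theorem.

\begin{example}[finite order]\label{ex:order}
Consider
\[
f(x)=\cos x_1+\cos x_2\qquad\text{and}\qquad g(x)=\cos x_1-\cos x_2 .
\]
These functions are bounded and have the common slope $(\sin^2x_1+\sin^2x_2)^{1/2}$. The functions $e^{-f}$ and $e^{-g}$ are entire and positive on $\R^2$, but they do not have finite order.\qed
\end{example}

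The sign of the coefficients in Definition~\ref{def:E} was used only once, to pass from $\alpha\neq\beta$ to $\alpha^2\ne\beta^2$ in the key lemma. It is nevertheless essential.

\begin{example}[sign of the coefficients]\label{ex:sign}
The functions
\[
f(x)=-\log(2+\cos x_1)-\log(2+\cos x_2),
\]
\[
g(x)=-\log(2+\cos x_1)+\log(2+\cos x_2)
\]
are bounded and real-analytic, and they have the same slope. The function $f$ is log-entire. Thus Theorem~\ref{thm:main} needs \emph{both} functions to belong to $\E(H)$.\qed
\end{example}

Finally, Corollary~\ref{cor:envelope} holds for every $\varepsilon>0$ but fails in the limit $\varepsilon=0$.

\begin{example}[Moreau envelopes]\label{ex:moreau}
Let $f,g$ be as in Example~\ref{ex:order}, fix $\lambda>0$, and define the bounded Lipschitz functions
\[
\varphi(y)=\frac1\lambda\sup_{x}\Big\{f(x)-\frac{\|x-y\|^2}{2}\Big\},\qquad
\psi(y)=\frac1\lambda\sup_{x}\Big\{g(x)-\frac{\|x-y\|^2}{2}\Big\}.
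\]
The functions $\|x\|^2/2-f$ and $\|x\|^2/2-g$ are convex, so they equal their Fenchel biconjugates. This says exactly that the Moreau envelopes of $\varphi$ and $\psi$ with parameter $\lambda$ are $f/\lambda$ and $g/\lambda$. These envelopes have the same slope. However, $\varphi-\psi$ is not constant, since $f-g$ is not.\qed
\end{example}

\bigskip

\noindent\textit{Concluding remarks}. Among log-entire functions that are bounded from below, the critical values need not be prescribed: up to a common constant, they are encoded in the slope. Through entropic smoothing, this gives a determination result for all measurable functions on $\R^n$ that are bounded from below, with no assumption of continuity, coercivity or finite slope. Two questions are left open. First, the proof relies on analytic continuation and gives no rate in Theorem~\ref{thm:stability}. Second, it uses the inner product in both \eqref{eq:complex} and \eqref{eq:orth}, and we do not know whether Theorem~\ref{thm:main} holds in every Banach space, even for polynomials.

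\begin{thebibliography}{99}

\bibitem{BP} J.~M. Borwein and D.~Preiss. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. \emph{Trans. Amer. Math. Soc.} 303 (1987), 517--527.

\bibitem{BCD} T.~Z. Boulmezaoud, P.~Cieutat and A.~Daniilidis. Gradient flows, second-order gradient systems and convexity. \emph{SIAM J. Optim.} 28 (2018), 2049--2066.

\bibitem{BDL} T.~Z. Boulmezaoud, A.~Daniilidis and T.~M. L\^e. A convexity criterion via the De Giorgi slope. arXiv:2606.01154, 2026.

\bibitem{COOSC} P.~Chaudhari, A.~Oberman, S.~Osher, S.~Soatto and G.~Carlier. Deep relaxation: partial differential equations for optimizing deep neural networks. \emph{Res. Math. Sci.} 5 (2018).

\bibitem{CLSW} F.~H. Clarke, Yu.~S. Ledyaev, R.~J. Stern and P.~R. Wolenski. \emph{Nonsmooth Analysis and Control Theory}. Springer, 1998.

\bibitem{DD} A.~Daniilidis and D.~Drusvyatskiy. The slope robustly determines convex functions. \emph{Proc. Amer. Math. Soc.} 151 (2023). arXiv:2303.16277.

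\bibitem{DLS} A.~Daniilidis, T.~M. Le and D.~Salas. Metric compatibility and determination in complete metric spaces. \emph{Math. Z.} 308 (2024). arXiv:2308.14877.

\bibitem{DMS} A.~Daniilidis, L.~Miclo and D.~Salas. Descent modulus and applications. \emph{J. Funct. Anal.} 287 (2024). arXiv:2211.11819.

\bibitem{DS} A.~Daniilidis and D.~Salas. A determination theorem in terms of the metric slope. \emph{Proc. Amer. Math. Soc.} 150 (2022). arXiv:2109.13721.

\bibitem{DST1} A.~Daniilidis, D.~Salas and S.~Tapia-Garc\'ia. A slope generalization of Attouch theorem. \emph{Math. Program.} (2025).

\bibitem{DST2} A.~Daniilidis, D.~Salas and S.~Tapia-Garc\'ia. Determination of (unbounded) convex functions via Crandall--Pazy directions. arXiv:2504.07259, 2025.

\bibitem{DMT} E.~De Giorgi, A.~Marino and M.~Tosques. Problemi di evoluzione in spazi metrici e curve di massima pendenza. \emph{Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur.} 68 (1980), 180--187.

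\bibitem{Ef} B.~Efron. Tweedie's formula and selection bias. \emph{J. Amer. Statist. Assoc.} 106 (2011), 1602--1614.

\bibitem{GKR} P.~Grohs, S.~Koppensteiner and M.~Rathmair. Phase retrieval: uniqueness and stability. \emph{SIAM Rev.} 62 (2020), 301--350.

\bibitem{GL} P.~Grohs and L.~Liehr. Phaseless sampling on square-root lattices. \emph{Found. Comput. Math.} 25 (2025).

\bibitem{Mu} J.~Mujica. \emph{Complex Analysis in Banach Spaces}. North-Holland, 1986.

\bibitem{PSV} P.~P\'erez-Aros, D.~Salas and E.~Vilches. Determination of convex functions via subgradients of minimal norm. \emph{Math. Program.} 190 (2021), 561--583.

\bibitem{PB} \emph{The polynomial Bernstein problem and Lewis's conjecture}. Preprint, arXiv:2612.27914, 2026.

\bibitem{TZ} L.~Thibault and D.~Zagrodny. Determining functions by slopes. \emph{Commun. Contemp. Math.} 25 (2023).

\bibitem{Ze} M.~Zerner. Domaines d'holomorphie des fonctions v\'erifiant une \'equation aux d\'eriv\'ees partielles. \emph{C. R. Acad. Sci. Paris S\'er. A} 272 (1971), 1646--1648.

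\end{thebibliography}

\end{document}
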